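# Density deconvolution with bounded noise: a series criterion and an exact constant

Claude

*Autonomous unpublished manuscript*

*Abstract.* We determine how slow density deconvolution can be when the noise density is known and compactly supported, but otherwise arbitrary. The target density lies in a Sobolev ball of order $\alpha$. The unobserved sequence is stationary and associated, with a logarithmic bound on its covariances; independent data are included. Given a nonincreasing positive sequence $r_n$, some such noise keeps the minimax mean integrated squared error above $r_n$ for all large $n$ if and only if
$$\sum_{n\ge3} \frac{r_n^{1/\alpha}\ln n}{n(\ln\ln n)^2}<\infty .$$
In particular, a bounded noise can be strictly harder than Cauchy noise. We also find the exact asymptotic value of the largest minimax risk among all noise densities with a given range.

*Keywords:* density deconvolution; compactly supported noise; minimax risk; zeros of characteristic functions; associated process

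*MSC 2020:* 62G07, 62G20, 62C20, 30D15

## 1. Introduction

Let $Y_1,\dots,Y_n$ be observed in the model
$$Y_j=X_j+\varepsilon_j,\qquad j\in\mathbb N. \tag{1.1}$$
We fix $\alpha,L>0$ and $V\ge0$, and assume the following.

- **(A1)** $\{X_j\}$ is strictly stationary and associated, has finite variance, and satisfies $v_n:=n^{-1}\sum_{j=2}^n\operatorname{Cov}(X_1,X_j)\le V(\ln n)^{-4\alpha-6}$ for $n\ge2$.
- **(A2)** $X_1$ has an unknown density $f_X$ whose characteristic function satisfies $\int|\varphi_X(t)|^2(1+t^2)^\alpha dt\le L$.
- **(A3)** The $\varepsilon_j$ are i.i.d. and independent of $\{X_j\}$. Their density $f_\varepsilon$ is known and belongs, for some $M>0$, to the set $\mathcal E_M$ of densities vanishing outside $[-M,M]$.

The difficulty of recovering $f_X$ is measured by the minimax mean integrated squared error
$$R_n(f_\varepsilon):=\inf_{\hat f}\ \sup\ \mathbb E\|\hat f-f_X\|^2,$$
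where the supremum runs over all sequences satisfying (A1) and (A2).

When the characteristic function $\varphi_\varepsilon$ of the noise has no zeros and decays regularly, optimal rates go back to Carroll and Hall [6] and Fan [11]. Masry [16] treated associated data in that setting. Under (A3), however, $\varphi_\varepsilon$ may vanish. Consistent estimation remains possible, by Devroye [8]. Hall and Meister [13], Meister [18], Delaigle and Meister [7], Belomestny and Goldenshluger [1] and Goldenshluger and Kim [12] obtained rates for regularly placed zeros of bounded multiplicity, as for uniform noise. In such cases, moment conditions on $f_X$ can restore the classical rates.

Thuy and Phuong [21] imposed no structure on the zeros. For $\alpha>\frac12$, summable covariances and any compactly supported noise density, they proved the upper bound $O((\ln n/\ln\ln n)^{-2\alpha})$. They gave no lower bound. The same rate is known to be optimal for a bounded signal observed with *unknown* noise in repeated measurements, see Capitao-Miniconi et al. [5], but that result does not apply to (A3).

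One might expect the bound of [21] to be far from the truth. The characteristic function of a bounded variable cannot decay like $e^{-|t|}$. This suggests that every bounded noise is easier than Cauchy noise, whose rate is $(\ln n)^{-2\alpha}$.

We show that this expectation is wrong, and we describe exactly which lower bounds a bounded noise can force. Under (A1)–(A3):

1. For a nonincreasing positive sequence $r_n$, some bounded noise has $R_n\ge r_n$ for all large $n$ precisely when the series in the abstract converges (Theorem 3.2). For example, $r_n=((\ln\ln n)^\gamma/\ln n)^{2\alpha}$ is possible precisely when $\gamma<\frac12$.
2. The supremum of $R_n$ over $\mathcal E_M$ has the order found in [21], and we compute its constant (Theorem 3.4).
3. If the target is also confined to a fixed interval and $L$ is large enough, the criterion holds with the iterated logarithm deleted (Theorem 3.5).

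The main new tool is the construction of compactly supported probability densities whose characteristic functions have zeros of very high order (Proposition 3.6).

Section 2 defines the estimator, Section 3 states the results, and Section 4 contains the proofs. We report no simulations, since the effects studied here are iterated logarithms.

## 2. The estimator

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L^2(\mathbb R)$ and $L^1(\mathbb R)$, $\|\cdot\|_I$ for the maximum norm on an interval $I$, and $\lambda$ for Lebesgue measure. Put
$$\varphi_u(t):=\int u(x)e^{itx}dx,\qquad [u]_\alpha^2:=\int|\varphi_u(t)|^2(1+t^2)^\alpha dt .$$
The sign $\lesssim$ hides a constant independent of the running indices. A sequence is *associated* if any two bounded, coordinatewise nondecreasing functions of finitely many of its terms have nonnegative covariance (Esary et al. [10]).

Let $\widehat\varphi_{Y;n}(t):=n^{-1}\sum_{j=1}^ne^{itY_j}$. Following an idea of Devroye [8], we discard the frequencies at which $\varphi_\varepsilon$ is small. For $U,\varrho>0$ set
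$$\hat f_{n,U,\varrho}(x):=\frac1{2\pi}\int_{E}\frac{\widehat\varphi_{Y;n}(t)}{\varphi_\varepsilon(t)}e^{-itx}dt,\qquad E:=\{|t|\le U:\ |\varphi_\varepsilon(t)|\ge\varrho\}.$$
We use the parameters
$$U_n:=(\ln n)^2,\qquad \varrho_n:=n^{-1/2}e^{\sqrt{\ln n}},$$
and denote by $\overline R_n(f_\varepsilon)$ the maximal risk of the resulting estimator under (A1) and (A2). Thus $R_n\le\overline R_n$.

**Remark 2.1.** These parameters do not involve $\alpha$, $L$, $M$ or $V$. They are chosen for the hardest noises. An easy noise, such as the uniform one, calls for a different tuning.

## 3. Convergence results

The risk is governed by the size of the sublevel sets of $\varphi_\varepsilon$,
$$\Lambda(T,\varrho):=\lambda\{|t|\le T:\ |\varphi_\varepsilon(t)|<\varrho\}.$$
The following bound is a variant of the one in [21].

**Proposition 3.1.** *Under (A1)–(A3) there is $C=C(\alpha,L,V)$ such that, for all $n\ge3$ and $T>0$,*
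$$2\pi\overline R_n(f_\varepsilon)\le LT^{-2\alpha}+\Lambda(T,\varrho_n)+C(\ln n)^{-4\alpha}. \tag{3.1}$$

The covariance bound in (A1) holds, for a suitable $V$, when the covariances are summable or decay at any polynomial rate. All our lower bounds use independent $X_j$ only.

Our main result is the following criterion.

**Theorem 3.2.** *Consider model (1.1) under (A1)–(A3), and let $M>0$.*

*(a) For every $f_\varepsilon\in\mathcal E_M$,*
$$\sum_{n\ge3}\frac{\overline R_n(f_\varepsilon)^{1/\alpha}\ln n}{n(\ln\ln n)^2}<\infty .$$

*(b) Let $r_n>0$ be nonincreasing, with*
$$\sum_{n\ge3}\frac{r_n^{1/\alpha}\ln n}{n(\ln\ln n)^2}<\infty. \tag{3.2}$$
*Then there is an even $C^\infty$ density $f_\varepsilon\in\mathcal E_M$ such that $R_n(f_\varepsilon)\ge r_n$ for all large $n$. This remains true if the $X_j$ are known to be independent with $f_X\le2g$, where $g$ is a Gaussian density depending only on $\alpha,L,M$.*

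**Corollary 3.3.** *Under (A1)–(A3), the following hold for each $M>0$.*

*(a) Every $f_\varepsilon\in\mathcal E_M$ satisfies $R_n(f_\varepsilon)=o((\ln n/\ln\ln n)^{-2\alpha})$.*

*(b) For any positive $\eta_n\to0$, some $f_\varepsilon\in\mathcal E_M$ satisfies $R_n(f_\varepsilon)\ge\eta_n(\ln n/\ln\ln n)^{-2\alpha}$ infinitely often.*

*(c) There is $f_\varepsilon\in\mathcal E_M$ with $R_n(f_\varepsilon)\ge((\ln\ln n)^\gamma/\ln n)^{2\alpha}$ for all large $n$ if and only if $\gamma<\frac12$.*

Next we allow the noise to be chosen anew for each sample size.

**Theorem 3.4.** *Under (A1)–(A3), for each $M>0$ and as $n\to\infty$,*
$$\sup_{f_\varepsilon\in\mathcal E_M}R_n(f_\varepsilon)\sim\sup_{f_\varepsilon\in\mathcal E_M}\overline R_n(f_\varepsilon)\sim\frac L{2\pi}\left(\frac{4(2\alpha+1)M}{\pi}\cdot\frac{\ln\ln n}{\ln n}\right)^{2\alpha}.$$

To locate the source of the iterated logarithm, let $R_n^K(f_\varepsilon)$ be the minimax risk under the extra restriction that $f_X$ vanishes outside $[-K,K]$.

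**Theorem 3.5.** *Assume (A1)–(A3), and let $M,K>0$. Suppose that some even $C^\infty$ density $g_0$ with compact support in $(-K,K)$ has $[g_0]_\alpha^2<L$.*

*(a) For every $f_\varepsilon\in\mathcal E_M$ we have $\sum_nR_n^K(f_\varepsilon)^{1/\alpha}\,n^{-1}\ln n<\infty$.*

*(b) If $r_n>0$ is nonincreasing and $\sum_nr_n^{1/\alpha}n^{-1}\ln n<\infty$, then some even $C^\infty$ density $f_\varepsilon\in\mathcal E_M$ has $R_n^K(f_\varepsilon)\ge r_n$ for all large $n$.*

Several comments are in order.

▷ The rate of [21] is not the minimax rate of any fixed noise. Nevertheless, no sequence of smaller order bounds the minimax risk for all bounded noises, and the iterated logarithm cannot be removed.

▷ Taking $0<\gamma<\frac12$ in Corollary 3.3 (c) gives one smooth noise density, with arbitrarily small support, whose minimax risk divided by that of Cauchy noise tends to infinity.

▷ Light tails of the target neutralize regularly placed zeros [1], but not general ones. Even Gaussian tails leave the criterion unchanged, whereas bounded support changes it.

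▷ The theorems describe the extremes over all bounded noises. They do not give a formula for the rate of each individual noise.

Part (b) of Theorems 3.2 and 3.5 rests on the following fact.

**Proposition 3.6.** *Let $T_k=16^k$, and let $N_k\ge0$ be integers with $\sum_k(N_k/T_k)^2<\infty$. For every $M>0$ there is an even $C^\infty$ density in $\mathcal E_M$ whose characteristic function has a zero of order at least $N_k$ at $T_k$ for all large $k$.*

The obvious candidate $\prod_k\cos^{N_k}(\pi t/2T_k)$ corresponds to a bounded variable only if $\sum N_k/T_k<\infty$. That would not reach the Cauchy rate. Square summability is the shortness condition in the theory of Beurling and Malliavin [2], which imposes no positivity. The point of the proposition is that a probability density can be obtained under the same condition. The proof uses duality and compactness, so the density is not explicit.

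## 4. Proofs

Under (A3), $\varphi_\varepsilon$ is entire and
$$|\varphi_\varepsilon(x+iy)|\le\varphi_\varepsilon(iy)\le e^{M|y|}. \tag{4.1}$$
For $\sigma\in\{0,1\}$ put $w_{n,\sigma}:=n^{-1}(\ln n)(\ln\ln n)^{-2\sigma}$. Comparison with an integral gives
$$\sum_{3\le n\le x}w_{n,\sigma}\sim\frac{(\ln x)^2}{2(\ln\ln x)^{2\sigma}},\qquad x\to\infty. \tag{4.2}$$

**Proof of Proposition 3.1.** For associated variables and real functions $u,w$ with bounded derivatives, Birkel's inequality [3] states that
$$|\operatorname{Cov}(u(X_j),w(X_l))|\le\sup|u'|\,\sup|w'|\,\operatorname{Cov}(X_j,X_l).$$
As in [21], applying this to sines and cosines yields, for $j\ne l$,
$$|\operatorname{Cov}(e^{itY_j},e^{itY_l})|=|\varphi_\varepsilon(t)|^2\,|\operatorname{Cov}(e^{itX_j},e^{itX_l})|\le4t^2|\varphi_\varepsilon(t)|^2\operatorname{Cov}(X_j,X_l).$$
Hence
$$\operatorname{Var}\widehat\varphi_{Y;n}(t)\le n^{-1}+8t^2|\varphi_\varepsilon(t)|^2v_n. \tag{4.3}$$
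For $T\le U$, Parseval's identity, $|\varphi_X|\le1$ and (A2) give
$$2\pi\,\mathbb E\|\hat f_{n,U,\varrho}-f_X\|^2=\int_{\mathbb R\setminus E}|\varphi_X|^2+\int_E\frac{\operatorname{Var}\widehat\varphi_{Y;n}}{|\varphi_\varepsilon|^2}\le LT^{-2\alpha}+\Lambda(T,\varrho)+\frac{2U}{n\varrho^2}+6U^3v_n .$$
With $U=U_n$ and $\varrho=\varrho_n$, the last two terms are $O((\ln n)^{-4\alpha})$. If $T>U_n$, we use the bound with $U_n$ in place of $T$. $\square$

The upper bounds need two lemmas. The first is a form of Cartan's minimum modulus estimate (see Levin [15]), which is also the tool used in [21].

**Lemma 4.1.** *Let $\Phi$ be entire, with $\Phi(0)=1$ and $|\Phi(z)|\le e^B$ for $|z|\le4H$. Let $z_1,\dots,z_p$ be its zeros in $|z|\le2H$, counted with multiplicity. Then $p\le2B$ and*
$$|\Phi(t)|\ge e^{-2B}\prod_{j=1}^p|1-t/z_j|,\qquad |t|\le H.$$
*Moreover, for $0<\eta\le1$, any given product of at most $N$ of these factors is at least $\eta^N$ for all real $t$ outside a set of measure at most $8H\eta$.*

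*Proof.* Jensen's formula gives $p\ln2\le B$. Let $\Psi(z):=\Phi(z)/\prod_j(1-z/z_j)$. On $|z|=4H$ each factor has modulus at least 1, so $|\Psi|\le e^B$ inside this circle. Thus $B-\ln|\Psi|$ is nonnegative and harmonic in $|z|<2H$, and equals $B$ at the origin. By Harnack's inequality it is at most $3B$ for $|z|\le H$.

For the last claim, note that $|1-t/z_j|\ge|t-z_j|/(2H)$. Pólya's inequality [20] states that $\lambda\{t\in\mathbb R:|Q(t)|\le h^d\}\le4h$ for every monic polynomial $Q$ of degree $d\ge1$. Apply it with $h=2H\eta$. $\square$

**Lemma 4.2.** *For $f_\varepsilon\in\mathcal E_M$ there are numbers $\ell_k\ge2^{k/2}$ with $\sum_k4^{-k}\ell_k^2<\infty$ and the following property. For large $k$, the interval $[0,2^k]$ is covered by at most $2^{k+1}/\ell_k$ closed intervals $J$ of length $\ell_k$, for each of which*
$$J^*:=\{t\in J:|\varphi_\varepsilon(t)|\ge e^{-2\ell_k}\}$$
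*has measure at least $\ell_k/2$.*

*Proof.* Let $\Omega:=-\ln|\varphi_\varepsilon|\ge0$. A nonzero entire function of exponential type that is bounded on $\mathbb R$ has a finite logarithmic integral (see Koosis [14]). That is, $\int\Omega(t)(1+t^2)^{-1}dt<\infty$. Put
$$\ell_k^2:=2^k+\int_0^{2^{k+1}}\Omega(t)\,dt .$$
Interchanging sum and integral shows that $\sum4^{-k}\ell_k^2<\infty$. In particular $\ell_k\le2^k$ for large $k$. The first $\lceil2^k/\ell_k\rceil$ consecutive intervals of length $\ell_k$, starting from 0, then cover $[0,2^k]$ and lie in $[0,2^{k+1}]$. On each of them $\int_J\Omega\le\ell_k^2$, so $\lambda\{t\in J:\Omega(t)>2\ell_k\}\le\ell_k/2$. $\square$

**Proof of Theorem 3.2 (a).** Take $J$ as in Lemma 4.2 and $t_0\in J^*$. Apply Lemma 4.1 with
$$\Phi(z)=\frac{\varphi_\varepsilon(t_0+z)}{\varphi_\varepsilon(t_0)},\qquad H=\ell_k,\qquad B=(4M+2)\ell_k,\qquad\eta=2^{-(2\alpha+1)k}.$$
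Outside a subset of $J$ of measure at most $8\ell_k\eta$, we obtain
$$|\varphi_\varepsilon|\ge e^{-2\ell_k-2B}\eta^{2B}\ge e^{-C_1k\ell_k},$$
where $C_1=C_1(\alpha,M)\ge1$. Summing over $J$ and using that $|\varphi_\varepsilon|$ is even gives
$$\Lambda(2^k,e^{-C_1k\ell_k})\le32\cdot2^{-2\alpha k}.$$

Let $x_k:=\exp(4C_1k\ell_k)$, and fix a large $k_1$. For $k\ge k_1$ and $n\ge x_k$ we have $\varrho_n\le n^{-1/4}\le e^{-C_1k\ell_k}$. So (3.1) with $T=2^k$ yields
$$\overline R_n^{1/\alpha}\lesssim4^{-k}+(\ln n)^{-4},\qquad k\ge k_1,\ n\ge x_k. \tag{4.4}$$
Given $n\ge x_{k_1}$, take the least $k>k_1$ with $x_k>n$ and use (4.4) with $k-1$. This shows that
$$\overline R_n^{1/\alpha}\lesssim(\ln n)^{-4}+\sum_{k>k_1:\ x_k>n}4^{-k}.$$
Multiplying by $w_{n,\sigma}$ and summing with (4.2), we get
$$\sum_{n\ge x_{k_1}}w_{n,\sigma}\overline R_n^{1/\alpha}\lesssim1+\sum_{k>k_1}4^{-k}\frac{(\ln x_k)^2}{(\ln\ln x_k)^{2\sigma}}. \tag{4.5}$$
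Take $\sigma=1$. Since $\ln\ln x_k\ge\ln\ell_k\ge\frac k2\ln2$, the last sum is at most a multiple of $\sum4^{-k}\ell_k^2<\infty$. $\square$

To prove Proposition 3.6, put $D:=-i\,d/dx$. If $\Phi(z)=\sum c_jz^j$ is analytic near 0 and $P$ is a polynomial, then $\Phi(D)P:=\sum c_jD^jP$ is a finite sum. Its degree is at most that of $P$. The map $\Phi\mapsto\Phi(D)$ is multiplicative, and $e^{iyD}P=P(\cdot+y)$.

**Lemma 4.3.** *Let $I$ be a compact interval of length at least $2a$, and let $P$ be a complex polynomial of degree at most $N$. If $\Phi$ is analytic on a neighbourhood of $\{|z|\le\theta\}$, then*
$$\|\Phi(D)P\|_I\le e^{N^2/(a\theta)}\max_{|z|\le\theta}|\Phi(z)|\ \|P\|_I .$$

*Proof.* V. A. Markov's inequality (see [4]) gives
$$\|P^{(j)}\|_I\le\frac{N^{2j}}{a^j\,(2j-1)!!}\|P\|_I\le\frac{(N^2/a)^j}{j!}\|P\|_I .$$
Cauchy's estimate gives $|c_j|\le\theta^{-j}\max|\Phi|$. Multiply the two bounds and sum over $j$. $\square$

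**Proof of Proposition 3.6.** By duality, we must show that no sum $\sum_l\Re\{P_l(x)e^{iT_lx}\}$ with $\deg P_l\le N_l$ is negative on the whole interval. We remove the frequencies one at a time, starting from the highest. Removing the $k$th one shortens the interval slightly, and these losses will be summable.

*Step 1: averaging kernels.* Put $a:=M/4$, $m_0:=8$, and
$$m_k:=4m_{k-1}+\left\lceil\frac{256N_k^2}{aT_k}\right\rceil,\qquad\delta_k:=\frac{\pi m_k}{T_k}.$$
Since
$$\frac{m_k}{T_k}\le\frac14\cdot\frac{m_{k-1}}{T_{k-1}}+\frac{256N_k^2}{aT_k^2}+\frac1{T_k},$$
the $\delta_k$ are summable. Choose $k_0\ge1$ with $\sum_{k\ge k_0}\delta_k\le a$. Define
$$I_{k_0-1}:=[-a,a],\qquad I_k:=I_{k-1}+[-\delta_k,\delta_k]\subset[-2a,2a].$$

Fix $k\ge k_0$ and write $m=m_k$, $T=T_k$. Let $\kappa$ be the density of a sum of $m$ independent variables, each uniform on $[-\pi/T,\pi/T]$. It is supported in $[-\delta_k,\delta_k]$, and $\varphi_\kappa(z)=S(z/T)^m$ with $S(z):=\sin(\pi z)/(\pi z)$. For any polynomial $P$ and real $\omega$,
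$$\int P(x+y)e^{i\omega(x+y)}\kappa(y)\,dy=e^{i\omega x}\,[\varphi_\kappa(\omega+D)P](x). \tag{4.6}$$

Let $\deg P\le N_l$ for some $l$ with $k_0\le l\le k$. We use Lemma 4.3 with $\theta=T/16$. Its exponential factor is at most $e^{m/16}$, because $m\ge m_l\ge256N_l^2/(aT)$.

For a nonzero integer $j$ and $|\zeta|\le\frac1{16}$,
$$|S(j+\zeta)|\le\frac{\sinh(\pi/16)}{15\pi/16}<\frac1{10}.$$
As $e^{1/16}/10<e^{-2}$, it follows that
$$\|\varphi_\kappa(\omega+D)P\|_{I_k}\le e^{-2m}\|P\|_{I_k},\qquad\omega\in\{T,-2T\}. \tag{4.7}$$

For $|\zeta|\le\frac18$, the power series of $S$ gives $|S(\zeta)|\ge\frac9{10}$. So for $|\omega|\le T/16$ and $|y|\le\delta_k$, the function $\Phi(z):=e^{iyz}/\varphi_\kappa(\omega+z)$ is analytic on $|z|\le\theta$ and bounded there by $(\frac{10}9e^{\pi/16})^m$. Also $P(\cdot+y)=\Phi(D)\varphi_\kappa(\omega+D)P$. Apply Lemma 4.3 on $I_{k-1}$ and maximize over $y$. Since $\frac{10}9e^{(\pi+1)/16}<e^{1/2}$, we obtain
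$$\|P\|_{I_k}\le e^{m/2}\,\|\varphi_\kappa(\omega+D)P\|_{I_{k-1}},\qquad|\omega|\le T/16. \tag{4.8}$$

*Step 2: a one-sided bound controls all amplitudes.* We claim that, for $k\ge k_0-1$ and complex polynomials with $\deg P_l\le N_l$,
$$G(x):=\sum_{l=k_0}^k\Re\{P_l(x)e^{iT_lx}\}\le1\ \text{ on }I_k\quad\Longrightarrow\quad\sum_{l=k_0}^k\|P_l\|_{I_k}\le e^{2m_k}. \tag{4.9}$$
For $k=k_0-1$ the sums are empty. Suppose that (4.9) holds for $k-1$, and let $G\le1$ on $I_k$. Put
$$s:=\|P_k\|_{I_k},\qquad s':=\sum_{l=k_0}^{k-1}\|P_l\|_{I_k}.$$

Average the inequality $G\le1$ against $\kappa$. By (4.6) and (4.7),
$$\sum_{l=k_0}^{k-1}\Re\big\{[\varphi_\kappa(T_l+D)P_l](x)\,e^{iT_lx}\big\}\le1+e^{-2m}s,\qquad x\in I_{k-1}.$$
Divide by the right-hand side and apply the induction hypothesis. Then apply (4.8), which is allowed since $T_l\le T/16$. As $2m_{k-1}\le m/2$, this gives
$$s'\le e^{m/2}e^{2m_{k-1}}(1+e^{-2m}s)\le e^m+e^{-m}s. \tag{4.10}$$

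Next, $F(x):=1+s'-\Re\{P_k(x)e^{iTx}\}$ is nonnegative on $I_k$. Hence, for $x\in I_{k-1}$,
$$\left|\int F(x+y)e^{-iT(x+y)}\kappa(y)\,dy\right|\le\int F(x+y)\kappa(y)\,dy\le1+s'+e^{-2m}s.$$
Let $\overline P_k$ be the polynomial with conjugated coefficients. Because $\varphi_\kappa(-T)=0$, the integral on the left equals
$$-\tfrac12[\varphi_\kappa(D)P_k](x)-\tfrac12e^{-2iTx}[\varphi_\kappa(-2T+D)\overline P_k](x).$$
Therefore (4.7) yields
$$\|\varphi_\kappa(D)P_k\|_{I_{k-1}}\le2+2s'+3e^{-2m}s.$$
Using (4.8) with $\omega=0$ and then (4.10), we find
$$s\le4e^{3m/2}+5e^{-m/2}s.$$
Since $m\ge8$, this gives $s\le8e^{3m/2}$. Together with (4.10), it gives $s+s'\le17e^{3m/2}\le e^{2m}$. This proves (4.9).

*Step 3: duality.* Consider the compact curve
$$x\mapsto(x^je^{iT_lx})_{k_0\le l\le k,\ 0\le j\le N_l},\qquad x\in I_k .$$
If its convex hull missed the origin, a separating real linear functional would give a sum $G$ as in (4.9) that is strictly negative on $I_k$. All positive multiples of this nonzero $G$ would satisfy the hypothesis of (4.9), which contradicts its conclusion. So there is a probability measure $\nu_k$ on $[-2a,2a]$ with
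$$\int x^je^{iT_lx}\,d\nu_k(x)=0,\qquad k_0\le l\le k,\quad 0\le j\le N_l.$$
A weak limit point $\nu$ of the $\nu_k$ satisfies these equations for all $l\ge k_0$. By conjugation, so does the reflection of $\nu$. Average $\nu$ with its reflection, and convolve with an even $C^\infty$ density supported in $[-2a,2a]$. The result has all the required properties. $\square$

All lower bounds use the following form of Le Cam's two-point method.

**Lemma 4.4.** *Let $g$ be an even $C^\infty$ density with finite variance, and let $h(x):=b\,g(x)\sin Tx$ with $0<b\le1$. Suppose that the densities $f_\pm:=g\pm h$ satisfy (A2). Let $\mathrm{TV}_n$ be the total variation distance between the $n$-fold products of $f_+*f_\varepsilon$ and of $f_-*f_\varepsilon$. Then, for independent data and any estimator,*
$$\max_\pm\mathbb E_\pm\|\hat f-f_\pm\|^2\ge\|h\|^2(1-\mathrm{TV}_n).$$
*If $f_\varepsilon\in\mathcal E_M$ and $\varphi_\varepsilon$ has a zero of order at least $N$ at $T$, then*
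$$\mathrm{TV}_n\le\frac{nM^N}{N!}\|g^{(N)}\|_1,\qquad|(h*f_\varepsilon)(x)|\le\frac{M^N}{N!}\max_{|y|\le M}|g^{(N)}(x-y)|. \tag{4.11}$$

*Proof.* We always have $\|\hat f-f_+\|^2+\|\hat f-f_-\|^2\ge2\|h\|^2$. Integrating this against the minimum of the two product densities gives the first claim.

For the second claim, $\int y^je^{-iTy}f_\varepsilon(y)\,dy=0$ for $j<N$. Hence
$$(h*f_\varepsilon)(x)=b\,\Im\Big\{e^{iTx}\int\Big[g(x-y)-\sum_{j<N}\frac{(-y)^j}{j!}g^{(j)}(x)\Big]e^{-iTy}f_\varepsilon(y)\,dy\Big\}.$$
Now use Taylor's formula with integral remainder, together with $\mathrm{TV}_n\le n\|h*f_\varepsilon\|_1$. $\square$

We shall also use two elementary bounds, valid for $T\ge1$:
$$[g\sin(T\cdot)]_\alpha\le(2T)^\alpha[g]_\alpha,\qquad\|g\sin(T\cdot)\|^2\ge\frac{\|g\|^2}2-\frac{\|g\|\,\|g'\|}{2T}. \tag{4.12}$$
The first follows from $1+(t\pm T)^2\le4T^2(1+t^2)$. The second follows by integrating $g^2(x)\cos2Tx$ by parts.

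**Proof of Theorem 3.2 (b).** Let $g$ be a centred Gaussian density whose standard deviation is at least $M$ and so large that $[g]_\alpha^2<L$. The monic Hermite polynomial of degree $N$ has second moment $N!$ under the standard Gaussian law. Therefore $\|g^{(N)}\|_1\le M^{-N}\sqrt{N!}$.

Take $b=b_0T^{-\alpha}$ in Lemma 4.4. By (4.12), a small fixed $b_0>0$ ensures (A2) for $f_\pm$. Also $\|h\|^2\ge2c_0T^{-2\alpha}$ for large $T$, with $c_0=c_0(\alpha,L,M)>0$. Thus, for large $T$ and every $f_\varepsilon\in\mathcal E_M$ such that $\varphi_\varepsilon$ has a zero of order at least $N$ at $T$,
$$R_n(f_\varepsilon)\ge c_0T^{-2\alpha}\qquad\text{whenever }2n\le\sqrt{N!}. \tag{4.13}$$
Only independent data and densities $f_\pm\le2g$ were used here.

By (3.2) and monotonicity, $r_n\to0$. For large $k$ define
$$n_k:=\max\{n:r_n>c_0T_{k+1}^{-2\alpha}\},\qquad N_k:=\left\lceil\frac{3\ln n_k}{\ln\ln n_k}\right\rceil,$$
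and put $N_k:=0$ for the remaining $k$. Then $n_k\to\infty$, and Stirling's formula gives $2n_k\le\sqrt{N_k!}$ for large $k$.

If $n\le n_k$, then $T_k^{-2}\le256(r_n/c_0)^{1/\alpha}$. So (4.2) and summation of a geometric series give
$$\sum_k\frac{N_k^2}{T_k^2}\lesssim\sum_kT_k^{-2}\sum_{3\le n\le n_k}w_{n,1}\lesssim\sum_{n\ge3}w_{n,1}r_n^{1/\alpha}<\infty. \tag{4.14}$$
Let $f_\varepsilon$ be the density provided by Proposition 3.6. For large $n$, let $k$ be the least index with $n\le n_k$; it tends to infinity with $n$. Since $n>n_{k-1}$, we have $r_n\le c_0T_k^{-2\alpha}$. By (4.13), the right-hand side is at most $R_n(f_\varepsilon)$. $\square$

**Proof of Corollary 3.3.** (a) The sequence $R_n$ is nonincreasing. Hence Theorem 3.2 (a) implies
$$R_n^{1/\alpha}\sum_{\sqrt n<j\le n}w_{j,1}\to0.$$
By (4.2), the sum is asymptotic to $\frac38(\ln n/\ln\ln n)^2$.

(b) Choose $3\le n_1<n_2<\cdots$ with $\eta_{n_j}^{1/\alpha}\le2^{-j}$, and define
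$$r_n^{1/\alpha}:=\sum_{j:\ n_j\ge n}2^{-j}\left(\frac{\ln\ln n_j}{\ln n_j}\right)^2.$$
This sequence is nonincreasing and satisfies (3.2), by (4.2). Apply Theorem 3.2 (b) and take $n=n_j$.

(c) The sequence in question is eventually decreasing. Its series is $\sum_n[n\ln n\,(\ln\ln n)^{2-2\gamma}]^{-1}$, which converges exactly when $\gamma<\frac12$. $\square$

The constant in Theorem 3.4 comes from a sharp count of zeros. It is the analogue of Obrechkoff's inequality [19] for polynomials with positive coefficients. The proof adapts the potential-theoretic approach of Eremenko and Fryntov [9].

**Lemma 4.5.** *If $f_\varepsilon\in\mathcal E_M$ and $T>0$, then $\varphi_\varepsilon$ has at most $2MT/\pi$ zeros, counted with multiplicity, in the strip $0<\Re z\le T$.*

*Proof.* Let $u:=\ln|\varphi_\varepsilon|$. Then $\Delta u=2\pi\sum_j\delta_{z_j}$, where the $z_j$ are the zeros. We test this identity against $\chi(x)\omega(y)$, where
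$$\chi(x):=(2T-|x|)_+,\qquad\omega(y):=(1-|y|/H)_+.$$
This is legitimate: locally $u$ is a harmonic function plus finitely many terms $\ln|z-z_j|$, and $\Delta(\chi\omega)$ is a measure with bounded density on six segments. We obtain
$$\begin{aligned}2\pi\sum_j\chi(\Re z_j)\,\omega(\Im z_j)={}&\int\omega(y)\,[u(2T+iy)+u(-2T+iy)-2u(iy)]\,dy\\&+\frac1H\int\chi(x)\,[u(x+iH)+u(x-iH)-2u(x)]\,dx.\end{aligned}$$
By (4.1), the first integral is nonpositive, and the second term is at most $8MT^2+O(1/H)$. Letting $H\to\infty$ gives
$$\sum_j\chi(\Re z_j)\le4MT^2/\pi.$$
Finally, $\chi\ge T$ on $[-T,T]$, and the zeros are symmetric under $z\mapsto-\bar z$. $\square$

**Proof of Theorem 3.4.** Fix $\delta\in(0,1)$ and put
$$\tau_n:=\frac{\pi\ln n}{4(2\alpha+1)M\ln\ln n}.$$

*Upper bound.* Let $f_\varepsilon\in\mathcal E_M$. Apply Lemma 4.1 to $\varphi_\varepsilon$ with $H=T$ and $B=4MT$. For $t\in[0,T]$, we sort the factors $|1-t/z_j|$ into three groups.

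- If $\Re z_j\le0$, the factor is at least 1.
- If $\Re z_j>(1+\delta)T$, the factor is at least $\delta/2$. There are at most $8MT$ such factors.
- The remaining factors number at most $2(1+\delta)MT/\pi$, by Lemma 4.5.

Since $|\varphi_\varepsilon|$ is even, outside a subset of $[-T,T]$ of measure at most $16T\eta$ we have
$$|\varphi_\varepsilon(t)|\ge\Big(\frac\delta{2e}\Big)^{8MT}\eta^{2(1+\delta)MT/\pi}.$$
Choose $T=\tau_n/(1+\delta)^2$ and $\eta=T^{-2\alpha-1}/\ln T$. The logarithm of the right-hand side is then asymptotic to $-\ln n/(2+2\delta)$, whereas $\ln\varrho_n\sim-\frac12\ln n$. So for large $n$, uniformly over $\mathcal E_M$,
$$\Lambda(T,\varrho_n)\le16T^{-2\alpha}/\ln T.$$
By (3.1),
$$\limsup_{n\to\infty}\ \tau_n^{2\alpha}\sup_{\mathcal E_M}\overline R_n\le\frac L{2\pi}(1+\delta)^{4\alpha}.$$

*Lower bound.* Now put
$$T:=(1+\delta)^2\tau_n,\qquad N:=\left\lfloor\frac{2MT}{\pi(1+\delta)}\right\rfloor.$$
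Let the noise be $\pi/(2T)$ times a sum of $N$ independent symmetric signs, plus an independent variable uniform on $[-\frac{M\delta}{1+\delta},\frac{M\delta}{1+\delta}]$. Its density belongs to $\mathcal E_M$. Its characteristic function contains the factor $\cos^N(\pi t/2T)$, and so has a zero of order at least $N$ at $T$.

Let $\psi(x):=c\,((x-\sin x)/x^3)^2$, normalized to be a density. It is even and entire, and satisfies
$$|\psi(z)|\lesssim e^{2|\Im z|}(1+|z|)^{-4}\quad(z\in\mathbb C),\qquad(1+|x|)^{-4}\lesssim\psi(x)\quad(x\in\mathbb R).$$
So it has finite variance, and by the Paley–Wiener theorem $\varphi_\psi$ vanishes outside $[-2,2]$. Put
$$A:=\|\varphi_\psi\|^2,\qquad W:=\frac{(1+\delta)AT^{2\alpha}}{2L},\qquad g(x):=\frac1W\psi\Big(\frac xW\Big),$$
and take $b=1$ in Lemma 4.4. For large $n$, the transform of $f_\pm$ consists of three bumps with disjoint supports of width $4/W$, centred at $0$ and $\pm T$. Hence
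$$[f_\pm]_\alpha^2\sim\frac{AT^{2\alpha}}{2W}=\frac L{1+\delta},\qquad\|h\|^2=\frac A{4\pi W}=\frac{L\,T^{-2\alpha}}{2\pi(1+\delta)}.$$
In particular, (A2) holds for large $n$.

Cauchy's estimate on a circle of radius $N$ gives
$$\frac{|\psi^{(N)}(x)|}{N!}\lesssim(1+N)^4\Big(\frac{e^2}N\Big)^N(1+|x|)^{-4}.$$
Once $W\ge M$, the second bound in (4.11) therefore yields
$$|h*f_\varepsilon|\le\beta_n\;g*f_\varepsilon,\qquad\beta_n:=C(1+N)^4\Big(\frac{e^2M}{NW}\Big)^N,$$
with an absolute constant $C$. Here
$$\ln\beta_n\sim-N(2\alpha+1)\ln\ln n\sim-\tfrac12(1+\delta)\ln n,$$
so $n\beta_n^2\to0$. The Hellinger affinity of the two product laws is at least $(1-\beta_n^2)^{n/2}$, which tends to 1. Thus $\mathrm{TV}_n\to0$, and Lemma 4.4 gives
$$\liminf_{n\to\infty}\ \tau_n^{2\alpha}\sup_{\mathcal E_M}R_n\ge\frac L{2\pi}(1+\delta)^{-4\alpha-1}.$$
Since $R_n\le\overline R_n$, letting $\delta\to0$ finishes the proof. $\square$

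**Proof of Theorem 3.5.** (a) We recover $\varphi_X$ at the bad frequencies by polynomial interpolation from the good ones. Polynomial approximation of $\varphi_X$ was used for related purposes by Meister [17], [18].

Take $J$ as in Lemma 4.2, and write $\ell=\ell_k$ and $p:=\lceil e^2(K+1)\ell\rceil$. The set $J^*$ is closed and has measure at least $\ell/2$. Choosing points greedily from the left, we find $t_1<\dots<t_p$ in $J^*$ with gaps of at least $\ell/(2p)$. Their Lagrange basis polynomials $Q_j$ satisfy, for $t\in J$,
$$\sum_{j=1}^p|Q_j(t)|\le\sum_{j=1}^p\frac{(2p)^{p-1}}{(j-1)!\,(p-j)!}=\frac{(4p)^{p-1}}{(p-1)!}\le e^{4p}.$$
For $|x|\le K$ and $t\in J$, the integral form of the interpolation remainder gives
$$\Big|e^{itx}-\sum_{j=1}^pQ_j(t)e^{it_jx}\Big|\le\frac{(K\ell)^p}{p!}\le e^{-p}.$$

For $t\in J$ define
$$\check\varphi(t):=\sum_{j=1}^pQ_j(t)\,\frac{\widehat\varphi_{Y;n}(t_j)}{\varphi_\varepsilon(t_j)}.$$
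Conditionally on $X_1,\dots,X_n$, this is an average of $n$ independent terms bounded by $e^{4p+2\ell}$. Its conditional mean is within $e^{-p}$ of $n^{-1}\sum_le^{itX_l}$. Using (4.3) without noise, we obtain
$$\mathbb E|\check\varphi(t)-\varphi_X(t)|^2\le\frac{e^{8p+4\ell}}n+2e^{-2p}+\frac2n+16t^2v_n.$$
For a suitable $C_2=C_2(K)$ and $n\ge x_k:=e^{C_2\ell_k}$, this is at most a multiple of $e^{-\ell_k}+t^2v_n$.

Let $T:=\min\{2^k,U_n\}$. Use $\check\varphi$ on $[0,T]$, extend it by conjugation to $[-T,0]$ and by zero elsewhere, and invert the Fourier transform. Since $\ell_k\ge2^{k/2}$, for large $k$ and $n\ge x_k$ we get
$$R_n^K\lesssim T^{-2\alpha}+2^ke^{-\ell_k}+U_n^3v_n\lesssim2^{-2\alpha k}+(\ln n)^{-4\alpha}.$$
Thus (4.4), and hence (4.5), holds for $R_n^K$ with the present $x_k$. For $\sigma=0$, the right-hand side of (4.5) is finite because $\sum4^{-k}\ell_k^2<\infty$.

(b) Choose $d>0$ such that $g_0$ is supported in $[-K+d,K-d]$. Since $\mathcal E_M$ increases with $M$, we may assume $M\le d/e^2$. For $N\ge1$, let $g$ be the convolution of $g_0$ with $N$ uniform densities on $[-d/N,d/N]$. Then $g$ is even and supported in $[-K,K]$, and
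$$[g]_\alpha\le[g_0]_\alpha,\qquad(2K)^{-1/2}\le\|g\|\le\|g_0\|,\qquad\|g'\|\le\|g_0'\|,\qquad\|g^{(N)}\|_1\le(N/d)^N.$$
The last bound follows by placing one derivative on each uniform factor.

If $\varphi_\varepsilon$ has a zero of order at least $N$ at $T$, then (4.11) gives
$$\mathrm{TV}_n\le n(eM/d)^N\le ne^{-N}.$$
Take $b=b_0T^{-\alpha}$ with a small fixed $b_0>0$. By (4.12) and Lemma 4.4,
$$R_n^K(f_\varepsilon)\ge c_0T^{-2\alpha}\qquad\text{whenever }T\ge T^*\text{ and }2n\le e^N,$$
where $c_0>0$ and $T^*$ depend neither on $N$ nor on $f_\varepsilon$.

With this $c_0$, define $n_k$ as in the proof of Theorem 3.2 (b), and put $N_k:=\lceil\ln(2n_k)\rceil$. Then (4.14) holds with $w_{n,0}$ in place of $w_{n,1}$. Proposition 3.6 provides the noise density. For large $n$ and the least $k$ with $n\le n_k$, we conclude that $r_n\le c_0T_k^{-2\alpha}\le R_n^K(f_\varepsilon)$. $\square$
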